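# Transmission Neural Networks with Fixed Integer Weights: From Universal Approximation to Nearly Exact Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Caines proved that Transmission Neural Networks (TransNNs) with one hidden layer, a fixed non-zero bias and trainable weights are universal function approximators. This work shows that no weight has to be trained. In each dimension $d$ there is a single network, with output weights $\pm1$ and integer input weights, whose first $n$ hidden nodes approximate every function of Hölder smoothness $r>0$ with uniform error $O(n^{-r/d})$ when only the activation levels are tuned. Moreover, we prove that training real weights of size at most $A$ cannot bring the worst-case error below $c(n\log\log(16nA))^{-r/d}$. For polynomially bounded weights, this reduces the logarithmic gap between the known upper and lower bounds to a doubly logarithmic one. The lower bound also holds for softplus, sigmoid and tanh networks.

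## I. Introduction

### A. Motivation and Introduction

TransNNs were derived in [1] by rewriting a virus spread model in logarithmic coordinates. Each link has a weight and an activation level $w\in[0,1]$, and it acts through the TLogSigmoid function
$$\Psi(w,u)=-\log(1-w+we^{-u}).$$
A TransNN with one hidden layer and a common bias $b$ computes
$$y(x)=\sum_{i=1}^n a_i\Psi(w_i,\eta_i^\top x+b),\qquad x\in\mathbb R^d.\tag{1}$$
The main approximation result of [1] states that, for each fixed $b\neq0$, these functions are dense in $C(\mathbb R^d)$ for uniform convergence on compact sets. The $a_i$ may be taken rational, and vector outputs are allowed [1, Theorems 2–4].

That result chooses all the weights according to the target function and gives no bound on $n$. In the spread model, however, a weight is a number of particles, while an activation level is a probability that can be modulated. This suggests asking whether the weights can be integers fixed in advance, and how much accuracy is lost by fixing them.

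### B. Related Literature

A TLogSigmoid node is essentially a softplus node with a free bias (see (2) below), so the general theory of shallow networks [2] applies. For smooth activations, including softplus, Mhaskar [3] obtained the rate $n^{-r/d}$. Hence this rate is known for TransNNs with trained real weights. Petrushev [4] reached it in $L^2$ with a product of directions and offsets. Recently, Li, Mao and Xu [5] and Fu and Wang [6] established it in Sobolev spaces for prescribed hidden parameters, the latter with polynomially bounded output weights. All these constructions fit real output weights to the target.

Chui and Li [7] proved density with integer hidden parameters and real output weights. Güntürk and Li [8] studied deep networks whose one-bit weights depend on the target. Networks in which only the biases are trained were shown to be universal by Williams et al. [9], and their gradient descent training was analyzed for ReLU in one dimension by Gentile and Welper [10]. To our knowledge, the rate $n^{-r/d}$ for all $r$ and $d$ has not been obtained with one hidden layer and all weights fixed.

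The lower bound $n^{-r/d}$ holds when the parameters depend continuously on the target [11]. Without that assumption, Maiorov [12] proved the lower bound $n^{-r/(d-1)}$ for arbitrary ridge functions on Sobolev classes. Maiorov and Meir [13] proved $(n\log n)^{-r/d}$ for the sigmoid and for piecewise polynomial activations, with unrestricted weights. Standard covering arguments for polynomially bounded weights lose the same logarithm (see e.g. [14]). Its removal is discussed as an open problem for ReLU$^k$ networks in [15].

### C. Contribution

Theorem 1 strengthens [1, Theorems 2–4] in four ways:

1. The output weights are $(-1)^i$ and the input weights are integer vectors.
2. The weights depend on $d$ alone, and not on the target, its smoothness, its domain or the bias.
3. The uniform error is $O(n^{-r/d})$ for every $r>0$.
4. The case $b=0$ is included, under the necessary condition $f(0)=0$.

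Theorem 2 shows that training polynomially bounded real weights improves this rate by at most a factor $(\log\log n)^{r/d}$. A better exponent would require doubly exponentially large weights. For the sigmoid, Theorem 2 improves the order in [13] whenever the weights are at most $\exp(n^{o(1)})$. We do not remove the factor $\log\log n$, and our lower bounds do not cover completely unrestricted real output weights.

### D. Organization

Section II shows how unit weights imitate small real coefficients. Section III expands plane waves in sigmoids with integer input weights. Section IV proves the approximation theorem, and Section V proves the lower bound.

*Notation and Terminology.* Let $[n]=\{1,\dots,n\}$, $K_R=[-R,R]^d$ and $\mathrm i=\sqrt{-1}$. For vectors, $|\cdot|$ is the maximum norm. We write $s(u)=\log(1+e^u)$ for the softplus function and $\sigma=s'$ for the sigmoid.

For $r=j+\alpha$ with $j\in\mathbb N_0$ and $\alpha\in(0,1]$, the Hölder ball $\mathcal H^r(K_R;L)$ consists of the real functions whose derivatives of order at most $j$ are bounded by $L$ and whose derivatives of order $j$ are $\alpha$-Hölder with constant $L$. Positive constants $c,C$ may change from line to line.

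## II. The TLogSigmoid Activation Function with Unit Weights

We have $\Psi(0,u)=0$ and $\Psi(1,u)=u$. As $w$ runs over $[0,1]$, the value $\Psi(w,b)$ moves continuously and monotonically from $0$ to $b$.

If $w=\sigma(\beta+b)$, then $1-w+we^{u-b}=(1+e^{u+\beta})/(1+e^{\beta+b})$. Therefore
$$\Psi\big(\sigma(\beta+b),\,b-u\big)=s(\beta+b)-s(u+\beta).\tag{2}$$
Up to an additive constant, changing an activation level thus shifts a softplus function. The next lemma converts shifts into coefficients, using equal power sums as in the Prouhet–Tarry–Escott problem.

**Lemma 1 (Coefficients from Shifts).** *For each integer $\kappa\ge1$ there are real numbers $t_1^\pm,\dots,t_\kappa^\pm$ and $C$ such that, for all $u,\alpha\in\mathbb R$,*
$$\Big|\sum_{j=1}^\kappa\big[s(u+\alpha t_j^+)-s(u+\alpha t_j^-)\big]-\alpha\sigma(u)\Big|\le C|\alpha|^{\kappa+1}.$$

*Proof.* Consider the map $t\mapsto(\sum_jt_j^p)_{p=1}^\kappa$ on $\mathbb R^\kappa$. Its Jacobian determinant is a non-zero multiple of the Vandermonde determinant, so its range contains an open set. Hence there are $t^+$ and $t^-$ whose images differ in the first coordinate and in no other. After a common rescaling, this difference equals $1$. Taylor's formula gives the claim, since $s^{(\kappa+1)}$ is bounded on $\mathbb R$. ∎

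## III. Plane Waves and Sigmoids with Integer Input Weights

Fix an integer $v\ge1$. It will serve all smoothness indices $r\in[1/v,v]$ and all cubes $K_R$ with $R\le v$. Set
$$D=d-1,\qquad P=v+d,\qquad \varepsilon=\frac1{v(d+10)},\qquad \kappa=P/\varepsilon\in\mathbb N.$$
For an integer $m$, set
$$Q=\Big\lceil\frac m{\varepsilon\log m}\Big\rceil,\qquad M=2d(\kappa+1)m.$$
We assume that $m\ge m_0(d,v)$ is large, so that in particular $2Q\le M$. Constants in this section depend only on $d$ and $v$. When $d=1$, the space $\mathbb R^D$ is a single point.

### A. Integer Directions

We need directions at resolution $1/M$ whose integer representatives have average length only $O(m/\log m)$.

**Lemma 2 (Small Denominators).** *There are a finite set $\Theta\subset[-2,2]^D$ and integers $q_\theta\in[Q,M]$ with $q_\theta\theta\in\mathbb Z^D$ for $\theta\in\Theta$, such that every point of $[-2,2]^D$ is within $1/M$ of $\Theta$ and*
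$$\sum_{\theta\in\Theta}q_\theta\le\frac{Cm^d}{\log m}.\tag{3}$$

*Proof.* For $d=1$, take $q_\theta=Q$. For $d\ge2$, tile $[-2,2]^D$ by $(4M)^D$ closed cubes of side $1/M$, and select one point from each, discarding repetitions.

If a cube contains a point $p/q$ with $p\in\mathbb Z^D$ and $1\le q\le Q$, select this point and let $q_\theta$ be a multiple of $q$ in $[Q,2Q]$. These cubes contribute at most $2Q(4M)^D\le Cm^d/\log m$ to (3).

Call the other cubes exceptional. In each of them select a vertex and put $q_\theta=M$. Let $z$ lie in the concentric cube of side $1/(2M)$ inside an exceptional cube. Dirichlet's approximation theorem gives $1\le q\le Q$ and $p\in\mathbb Z^D$ with $|qz-p|\le Q^{-1/D}$. Since $p/q$ is outside the exceptional cube, $|z-p/q|\ge1/(4M)$. Hence $q\le4MQ^{-1/D}$.

For a fixed $q$, the points $z\in[-2,2]^D$ with $qz$ within $Q^{-1/D}$ of $\mathbb Z^D$ have measure at most $8^D/Q$. Comparing volumes, there are at most $CM^{D+1}Q^{-1-1/D}$ exceptional cubes. They contribute at most $Cm^{d-1/D}\log^2m\le Cm^d/\log m$ to (3). ∎

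The next proof is a norming set argument of the kind used in scattered data approximation [16].

**Lemma 3 (Local Interpolation of Directions).** *For every $z\in[-1,1]^D$ there are complex numbers $c(z,\theta)$, $\theta\in\Theta$, that vanish unless $|\theta-z|\le2m^{\varepsilon-1}$ and satisfy*
$$\sum_\theta|c(z,\theta)|\le2,\qquad \sup_{\tau\in[-m,m]^D}\Big|e^{\mathrm iz^\top\tau}-\sum_\theta c(z,\theta)e^{\mathrm i\theta^\top\tau}\Big|\le m^{-P}.$$

*Proof.* The case $D=0$ is trivial. Let $\Theta_z=\{\theta\in\Theta:|\theta-z|\le2m^{\varepsilon-1}\}$. For a complex measure $\mu$ on $[-m,m]^D$, put
$$g(t)=\int e^{\mathrm it^\top\tau}d\mu(\tau),\qquad G(t)=g(t)\prod_{j=1}^D\left(\frac{\sin (m(t_j-z_j))}{m(t_j-z_j)}\right)^{\kappa}.$$
On $\mathbb R^D$ we have $|G|\le|g|\le\|\mu\|$, and $G(z)=g(z)$. The function $G$ has exponential type at most $(\kappa+1)m$ in each variable. Bernstein's inequality therefore gives $\|\partial_jG\|_\infty\le(\kappa+1)m\|G\|_\infty$.

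If $|t-z|>m^{\varepsilon-1}$, then $|G(t)|\le m^{-\varepsilon\kappa}\|\mu\|=m^{-P}\|\mu\|$. Otherwise $t\in[-2,2]^D$, so $t$ is within $1/M$ of some $\theta\in\Theta_z$. By the choice of $M$, we then have $|G(t)|\le|g(\theta)|+\|G\|_\infty/2$. It follows that
$$|g(z)|\le\|G\|_\infty\le2\max_{\theta\in\Theta_z}|g(\theta)|+m^{-P}\|\mu\|.\tag{4}$$

Now consider the continuous functions $\sum_{\theta\in\Theta_z}c_\theta e^{\mathrm i\theta^\top\tau}+E(\tau)$ on $[-m,m]^D$ with $\sum|c_\theta|\le2$ and $\|E\|_\infty\le m^{-P}$. They form a closed, convex and balanced set. The supremum of $|\int\cdot\,d\mu|$ over this set is the right side of (4). By the Hahn–Banach theorem, the set contains $e^{\mathrm iz^\top\tau}$. ∎

### B. Equally Spaced Shifts

The use of slopes of order $m/\log m$ together with Poisson summation appears in Fu and Wang [6]. We prove the version needed here.

**Lemma 4 (Sigmoid Expansion of a Wave).** *Let $Q\le q\le M$, $H=\lceil(P+2)vq\log m\rceil$ and $h=2\pi vq/H$. Then $H>2m$ and $h\le1$. For real $\xi,u$ with $|\xi|\le\varepsilon\log m$ and $|u|\le2dvq$,*
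$$e^{\mathrm i\xi u}-1=\frac{\mathrm ih}{\pi}\sinh(\pi\xi)\sum_{j=-dH}^{dH-1}e^{\mathrm i\xi jh}\big[\sigma(u-jh)-\sigma(-jh)\big]+O(m^{-P}).$$

*Proof.* We have $H\ge(P+2)m/\varepsilon$ and $2\pi/h\ge(P+2)\log m$, which give the first two claims.

The Fourier transform of $\sigma'$ is $F(\xi)=\pi\xi/\sinh(\pi\xi)$, and $0<F(\xi)\le Ce^{-|\xi|}$. Poisson summation yields
$$h\sum_{j\in\mathbb Z}e^{\mathrm i\xi jh}\sigma'(u-jh)=\sum_{p\in\mathbb Z}F(\xi+2\pi p/h)\,e^{\mathrm i(\xi+2\pi p/h)u}.$$
The terms with $p\ne0$ contribute $O(m^{\varepsilon-P-2})$. For $j\notin[-dH,dH-1]$ we have $|u-jh|\ge4q$. Since $\sigma'(t)\le e^{-|t|}$, these indices contribute $O(e^{-4Q})=O(m^{-P-2})$ to the left side.

Discard both groups of terms and multiply by $(\mathrm i/\pi)\sinh(\pi\xi)$, whose modulus is at most $m^{\pi\varepsilon}$. The term $p=0$ becomes $\mathrm i\xi e^{\mathrm i\xi u}$. The error is $O(m^{-P-1})$, because $(\pi+1)\varepsilon<1$. Integrating from $0$ to $u$, with $|u|\le Cm$, completes the proof. ∎

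## IV. TransNNs with Fixed Integer Weights are Universal Function Approximators

We call $f$ *admissible for $b$* if $b\ne0$ or $f(0)=0$. The condition cannot be dropped, since every function (1) with $b=0$ vanishes at the origin. We first construct a network for one resolution $m$.

**Proposition 1.** *Fix $d$ and $v$. There are an integer $C_0$ and, for each $m\ge m_0$, a list of $C_0m^d$ vectors $\zeta_j\in\mathbb Z^d$ with $|\zeta_j|\le C_0^{1/d}m$, having the following property.*

*Let $r\in[1/v,v]$, $0<R\le v$, $L>0$ and $b\in\mathbb R$. There are $C$ and $m_1$ such that, for all $m\ge m_1$ and all $f\in\mathcal H^r(K_R;L)$ admissible for $b$, some levels $w_j^\pm\in[0,1]$ satisfy*
$$\sup_{x\in K_R}\Big|f(x)-\sum_j\big[\Psi(w_j^+,\zeta_j^\top x+b)-\Psi(w_j^-,\zeta_j^\top x+b)\big]\Big|\le Cm^{-r}.$$

*Proof.*

**Step 1.** *The list of weights.*

For $\omega=(\iota,\theta)\in[d]\times\Theta$, put $q_\omega=q_\theta$. Let $\nu_\omega\in\mathbb Z^d$ have $\iota$th coordinate $q_\theta$ and remaining coordinates $q_\theta\theta$. Then $|\nu_\omega|\le2q_\omega\le 2M$, and $|\nu_\omega^\top x|\le2dvq_\omega$ on $K_v$. Let $H_\omega$ and $h_\omega$ be given by Lemma 4 with $q=q_\omega$.

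Enter $-\nu_\omega$ in the list $4d\kappa H_\omega$ times. By (3), this makes at most $C_1m^d$ entries, where $C_1=C_1(d,v)$. Choose an integer $C_0\ge3C_1$ with $C_0^{1/d}\ge2M/m$, and complete the list with zero vectors. The list depends only on $d$, $v$ and $m$.

In the remaining steps, constants may also depend on $r,R,L$.

**Step 2.** *Approximation by a trigonometric polynomial.*

Extend $f$ to a function that is $2\pi v$-periodic in each variable and has Hölder norm at most $C$. By Jackson's theorem, a tensor product de la Vallée Poussin mean gives a real polynomial
$$T(x)=\sum_{k\in\mathbb Z^d,\ |k|\le m}c_ke^{\mathrm ik^\top x/v}$$
with $\|f-T\|_\infty\le Cm^{-r}$ and $|c_k|\le|\hat f(k)|$. Jackson's theorem and Parseval's identity also give $\sum_{|k|>2^j}|\hat f(k)|^2\le C2^{-2jr}$. Since $1/v<2r$, we obtain
$$\sum_k|k|^{1/v}|c_k|^2\le C,\qquad\sum_k|c_k|\le Cm^d.\tag{5}$$

**Step 3.** *Moving the frequencies to the directions $\nu_\omega$.*

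For $k\ne0$, let $\iota=\iota(k)$ be the first index with $|k_\iota|=|k|$, and put $l=k_\iota$. Let a prime denote deletion of the $\iota$th coordinate. Then
$$k^\top x/v=lx_\iota/v+z^\top\tau,\qquad z=k'/l,\quad \tau=lx'/v.$$
Here $|z|\le1$, and $|\tau|\le m$ for $x\in K_v$. Replacing $z$ by $\theta$ turns this phase into $l\nu_\omega^\top x/(vq_\omega)$, where $\omega=(\iota,\theta)$.

Apply Lemma 3 at $x$ and at $0$, and subtract. Using (5) and $P=v+d$, we get on $K_v$
$$T(x)-T(0)=\sum_\omega\sum_{0<|l|\le m}\gamma_{\omega,l}\big(e^{\mathrm il\nu_\omega^\top x/(vq_\omega)}-1\big)+O(m^{-v}),\tag{6}$$
where
$$\gamma_{(\iota,\theta),l}=\sum_{k:\ \iota(k)=\iota,\ k_\iota=l}c_k\,c(k'/l,\theta).$$
Every non-zero term in this sum has $|k'-l\theta|\le2m^\varepsilon$, so there are at most $(5m^\varepsilon)^D$ such terms. The Cauchy–Schwarz inequality, Lemma 3 and (5) give
$$\max_\omega\sum_l|l|^{1/v}|\gamma_{\omega,l}|^2\le Cm^{\varepsilon D},\qquad\sum_{\omega,l}|\gamma_{\omega,l}|\le Cm^d.\tag{7}$$

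**Step 4.** *A sigmoid network whose coefficients are small on average in every direction.*

Apply Lemma 4 to each term of (6), with $\xi=l/(vq_\omega)$. This is allowed because $|\xi|\le(|l|/m)\,\varepsilon\log m$. Taking real parts and using the second bound in (7), we obtain
$$T(x)-T(0)=S(x)-S(0)+O(m^{-v}),\tag{8}$$
where
$$S(x)=\sum_\omega\sum_{j=-dH_\omega}^{dH_\omega-1}\alpha_{\omega,j}\,\sigma(\nu_\omega^\top x-jh_\omega),$$
$$\alpha_{\omega,j}=\operatorname{Re}\Big[\frac{\mathrm ih_\omega}\pi\sum_l\gamma_{\omega,l}\sinh\Big(\frac{\pi l}{vq_\omega}\Big)e^{2\pi\mathrm ilj/H_\omega}\Big].$$
From $|\sinh t|\le|t|e^{|t|}$ and $|l|\le m$, it follows that
$$\sinh^2\Big(\frac{\pi l}{vq_\omega}\Big)\le Cm^{8\varepsilon}\Big(\frac{|l|}m\Big)^2\le Cm^{8\varepsilon}\Big(\frac{|l|}m\Big)^{1/v}.$$
The indices $l$ are distinct modulo $H_\omega$, and $j$ runs through $2d$ full periods. Hence the discrete Parseval identity and (7) imply
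$$\frac1{2dH_\omega}\sum_j\alpha_{\omega,j}^2\le Cm^{(D+8)\varepsilon-1/v}=Cm^{-3\varepsilon}.$$
For large $m$, the right side is at most $m^{-2\varepsilon}$. Thus
$$\sum_j|\alpha_{\omega,j}|\le2dH_\omega m^{-\varepsilon}\qquad\text{for every }\omega.\tag{9}$$

**Step 5.** *Replacing the coefficients by activation levels.*

Split each non-zero $\alpha_{\omega,j}$ into $\lceil m^\varepsilon|\alpha_{\omega,j}|\rceil$ equal parts, each of modulus at most $m^{-\varepsilon}$. By (9), direction $\omega$ has at most $4dH_\omega$ parts.

Lemma 1 replaces the sigmoid term of each part by $\kappa$ differences of the form
$$s(\nu_\omega^\top x+\beta^+)-s(\nu_\omega^\top x+\beta^-).$$
The error is at most $Cm^{-\varepsilon(\kappa+1)}\le Cm^{-P}$ for each part, and hence $O(m^{-v})$ in total.

By (2), each difference equals, up to an additive constant,
$$\Psi\big(\sigma(\beta^-+b),-\nu_\omega^\top x+b\big)-\Psi\big(\sigma(\beta^++b),-\nu_\omega^\top x+b\big).$$
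The list contains enough copies of $-\nu_\omega$ to realize all these differences. Set the levels of all unused entries to zero, and call the resulting network $y_0$. By Step 2, (8) and $r\le v$,
$$y_0(x)-y_0(0)=f(x)-f(0)+O(m^{-r}),\qquad x\in K_R.$$

**Step 6.** *The constant term.*

If $b=0$, then $y_0(0)=f(0)=0$ and we are done. Let $b\ne0$. Each $\Psi(w,b)$ lies between $0$ and $b$, so $|y_0(0)|\le C_1m^d|b|$.

Each zero vector in the list can supply any constant in $[-|b|,|b|]$, and there are at least $2C_1m^d$ of them. Once $C_1m^d|b|\ge L$, they can supply $f(0)-y_0(0)$. ∎

**Theorem 1 (TransNNs with Fixed Integer Weights).** *For every $d\ge1$ there is a sequence $\eta_1,\eta_2,\ldots\in\mathbb Z^d$, with $|\eta_i|\le i^{1/d}$, that has the following property. For all $b\in\mathbb R$ and $r,R,L>0$ there is $C$ such that*
$$\min_{w\in[0,1]^n}\ \sup_{x\in K_R}\Big|f(x)-\sum_{i=1}^n(-1)^i\,\Psi(w_i,\eta_i^\top x+b)\Big|\le Cn^{-r/d}$$
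*for every $n\ge1$ and every $f\in\mathcal H^r(K_R;L)$ admissible for $b$.*

*Proof.* For each $v$, form a sequence $(\zeta_p^{(v)})_{p\ge1}$ as follows. For every power of two $m\ge m_0(d,v)$, place the list of Proposition 1 in the positions $C_0m^d<p\le2C_0m^d$. These ranges are disjoint. Fill the other positions with zero vectors. Then $|\zeta_p^{(v)}|\le p^{1/d}$.

Every positive integer has a unique representation $j=2^{v-1}(2p-1)$. Define
$$\eta_{2j-1}=\eta_{2j}=\zeta_p^{(v)}.$$
Since $p\le j$, we have $|\eta_i|\le i^{1/d}$.

Given $r$ and $R$, fix an integer $v\ge\max\{r,1/r,R\}$. For large $n$, let $m$ be the largest power of two with $2^{v+2}C_0m^d\le n$. Then $m\ge cn^{1/d}$, and every entry of the list for $(v,m)$ occurs with both output signs among the first $n$ nodes. Choose the levels of these nodes by Proposition 1, and set all other levels to zero.

The finitely many remaining values of $n$ are covered by taking $w=0$ and increasing $C$. ∎

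**Corollary 1 (Universal Approximation).** *As $n$ and $w$ vary, the closure of the networks in Theorem 1, under uniform convergence on compact sets, is $C(\mathbb R^d)$ if $b\ne0$. It is $\{f\in C(\mathbb R^d):f(0)=0\}$ if $b=0$.*

*Proof.* On any cube $K_R$, approximate $f$ by a polynomial with the same value at the origin, and apply Theorem 1. For $b=0$, all the networks vanish at the origin. ∎

**Remark 1 (Vector Outputs).** Using one copy of the network for each output coordinate gives the same rate for vector-valued targets, with fixed output weights in $\{-1,0,1\}$. Thus Theorem 1 implies each of [1, Theorems 2–4].

## V. Training the Weights Gains at Most a Doubly Logarithmic Factor

Let $\mathcal N(n,A)$ be the set of functions
$$y(x)=\sum_{i=1}^na_i\Psi(w_i,\eta_i^\top x+b_i),\qquad|a_i|\le A,\quad|\eta_i|\le A,$$
with real weights, arbitrary levels $w_i\in[0,1]$ and arbitrary individual biases $b_i\in\mathbb R$. The parameters may depend on the target in any way.

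**Theorem 2 (Lower Bound for Trained Real Weights).** *For all $d\ge1$ and $r>0$ there is $c>0$ with the following property. For all $n\ge1$ and $A\ge1$, some $f\in\mathcal H^r(K_1;1)$ with $f(0)=0$ satisfies*
$$\inf_{y\in\mathcal N(n,A)}\|f-y\|_{L^1([0,1]^d)}\ge c\,\big(n\log\log(16nA)\big)^{-r/d}.$$
*The same bound holds if $\Psi(w_i,\cdot)$ is replaced by the softplus, sigmoid or tanh function.*

As in [13], the proof counts sign vectors. The improvement comes from first dividing the parameter set of a single node into few pieces, on each of which the node has a polynomial model of degree $O(\log(16nA))$. The order of the hidden nodes is irrelevant, so only the multiset of occupied pieces has to be counted. Local polynomial models of this type go back to Yomdin [17], and permutation symmetry was used to reduce covering numbers of networks in [18].

We use Warren's theorem [19] in the form given in [20]. If $N\ge p$, then $N$ real polynomials of degree at most $\ell$ in $p$ variables produce at most
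$$(8e\ell N/p)^p\tag{10}$$
sign vectors in $\{-1,0,1\}^N$.

*Proof.* By (2) and $\tanh u=2\sigma(2u)-1$, it suffices to treat functions
$$y(x)=g(x)+\sum_{i=1}^na_i\varphi(\eta_i^\top x+\beta_i),\qquad|a_i|,|\eta_i|\le A,\tag{11}$$
where $g$ is affine and $\varphi\in\{s,\sigma\}$ is fixed. Nodes with $w_i\in\{0,1\}$ are absorbed into $g$. For tanh, replacing $A$ by $2A$ changes only $c$.

Let $m\ge1$ and $\ell\ge3$ be integers with $A\le2^\ell$, to be chosen below. Put $N=m^d$.

**Step 1.** *Local averages and their polynomial models.*

We use a standard cutoff construction [21, Section 1.3]. Let $\varrho$ be the convolution of the uniform density on $[-\frac18,\frac18]$ with $\ell+1$ copies of the uniform density on $[-\frac1{8(\ell+1)},\frac1{8(\ell+1)}]$. It is a $C^\ell$ probability density supported in $[-\frac14,\frac14]$. Placing each derivative on a different factor gives
$$\varrho\le4,\qquad\|\varrho^{(j)}\|_{L^1}\le(16\ell)^j\quad(0\le j\le\ell).\tag{12}$$

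Divide $[0,1]^d$ into $N$ cubes $I_k$ of side $1/m$, with centers $x_k$. Let $X\in\mathbb R^d$ have independent coordinates with density $\varrho$, and define
$$\Lambda_ky=\mathbb E\,y(x_k+X/m),\qquad\Lambda y=(\Lambda_ky)_{k\in[N]}.$$
The following lemma is proved in the Appendix.

**Lemma 5 (Polynomial Models of One Node).** *There are $J\le C(d)N\ell^{d+2}$ polynomial maps $\Pi_1,\dots,\Pi_J:\mathbb R^{d+1}\to\mathbb R^N$ of degree less than $\ell$ with the following property. For all $|\eta|\le A$ and $\beta\in\mathbb R$, there are $j\in[J]$, $z\in\mathbb R^{d+1}$ and an affine function $g_0$ such that*
$$\big|\Lambda\varphi(\eta^\top\cdot+\beta)-\Pi_j(z)-\Lambda g_0\big|\le A2^{-\ell}.$$

**Step 2.** *Counting sign vectors.*

For $y$ as in (11), Lemma 5 shows that $\Lambda y$ is within $nA^22^{-\ell}$ of a vector
$$\Lambda \tilde g+\sum_{i=1}^na_i\Pi_{j_i}(z_i),\qquad \tilde g\text{ affine}.\tag{13}$$
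After relabeling the nodes, we may assume $j_1\le\dots\le j_n$. The number of such index sequences is
$$\binom{J+n-1}n\le\Big(\frac{e(J+n)}n\Big)^n.$$
For each sequence, the coordinates of (13) are polynomials of degree at most $\ell$ in $p=(d+2)n+d+1$ variables. If $N\ge p$, then (10) shows that the total number $Z$ of sign vectors of (13) satisfies
$$\log Z\le n\log\frac{e(J+n)}n+p\log\frac{8e\ell N}p\le Cn\log\frac{C\ell N}n,$$
where $C$ depends only on $d$.

Take $m=\lceil(Bn\log\ell)^{1/d}\rceil$ with $B\ge3$. Then $N=B'n\log\ell$ for some $B'\in[B,2^dB]$, and consequently
$$\log Z\le CN\,\frac{\log B'}{B'}.$$
Fix $B=B(d)$ so large that $N\ge p$ and $Z\le e^{N/16}$. This choice does not depend on $\ell$.

By Hoeffding's inequality, a uniformly random element of $\{-1,1\}^N$ agrees with a given sign vector in more than $3N/4$ coordinates with probability at most $e^{-N/8}$. Hence some $\delta\in\{-1,1\}^N$ differs from every sign vector of (13) in at least $N/4$ coordinates.

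**Step 3.** *The target function.*

Fix a smooth function $\chi$, compactly supported in $(-\frac12,\frac12)^d$ and equal to $1$ on $[-\frac14,\frac14]^d$. For a sufficiently small $c_0=c_0(d,r)>0$, the function
$$f(x)=c_0m^{-r}\sum_k\delta_k\,\chi(m(x-x_k))\tag{14}$$
belongs to $\mathcal H^r(K_1;1)$. It satisfies $f(0)=0$ and $\Lambda_kf=c_0m^{-r}\delta_k$.

Choose $\ell=\lceil B_1\log(16nA)\rceil$. Since $m^r\le C(n\log\ell)^{r/d}$, a sufficiently large $B_1=B_1(d,r)$ ensures $\ell\ge 3$, $A\le2^\ell$ and
$$nA^22^{-\ell}\le c_0m^{-r}/2.$$
By Step 2, every $y$ in (11) then satisfies $|\Lambda_k(f-y)|\ge c_0m^{-r}/2$ for at least $N/4$ indices $k$. On the other hand, (12) gives
$$|\Lambda_k(f-y)|\le4^dN\int_{I_k}|f-y|.$$
Summing over $k$ yields $\|f-y\|_{L^1([0,1]^d)}\ge cm^{-r}$. The theorem follows from $m^d\le Cn\log\ell\le Cn\log\log(16nA)$. ∎

**Corollary 2 (Two-Sided Rate).** *Let $\gamma\ge1$, $n\ge16$ and $n^{1/d}\le A\le\exp((\log n)^\gamma)$. Then, with constants depending only on $d,r,\gamma$,*
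$$c\,(n\log\log n)^{-r/d}\le\sup_{f\in\mathcal H^r(K_1;1)}\ \inf_{y\in\mathcal N(n,A)}\|f-y\|_{C(K_1)}\le Cn^{-r/d}.$$

*Proof.* The networks in Theorem 1, with $b=1$, belong to $\mathcal N(n,n^{1/d})$. The lower bound follows from Theorem 2. ∎

**Remark 2 (Unbounded Input Weights).** For output weights $\pm1$, the exponent $r/d$ is optimal with no bound on the other parameters. This follows from the exponential substitution used in [13].

Take $w_i$, $w_ie^{-b_i}$ and $e^{-\eta_{ij}/(2m)}$ as $(d+2)n$ variables. Each positive number $u_{ik}=1-w_i+w_ie^{-\eta_i^\top x_k-b_i}$ is a polynomial in them of degree at most $2dm+1$. The sign of $y(x_k)$ is the sign of
$$\prod_{i:\,a_i=-1}u_{ik}-\prod_{i:\,a_i=1}u_{ik}.$$
By (10), at most $(CN^2)^{(d+2)n}$ sign vectors occur. This is less than $2^N$ once $N\ge C'n\log(2n)$. Using a missing sign vector in (14) gives the uniform lower bound $c(n\log(2n))^{-r/d}$.

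## VI. Conclusion

One TransNN with fixed integer weights approximates every Hölder function at the rate $n^{-r/d}$ through its activation levels alone. Training polynomially bounded real weights improves the worst-case error by at most a power of $\log\log n$. Two questions remain open.

(a) Can the factor $\log\log n$ in Corollary 2 be removed?

(b) Does the exponent $r/d$ remain optimal for TransNNs with unrestricted real weights? By Theorem 2, a worst-case rate $n^{-r/d-\delta}$ with $\delta>0$ would require weights of size at least $\exp(\exp(cn^{\delta d/r}))$ for large $n$.

## Appendix: Proof of Lemma 5

Constants here depend only on $d$. For real $u$, the function $\varphi$ extends holomorphically to the disc with center $u$ and radius $(1+|u|)/4$, and is bounded there by $C(1+|u|)$. Indeed, this disc lies in $|\operatorname{Im}z|\le1$ if $|u|\le3$, and in $|\operatorname{Re}z|\ge2$ otherwise. Cauchy's estimate gives
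$$|\varphi^{(j)}(u)|\le C^{j+1}j!\,(1+|u|)^{1-j},\qquad j\ge0.\tag{15}$$
Write $V_k(\eta,\beta)=\Lambda_k\varphi(\eta^\top\cdot+\beta)$. We distinguish three cases.

*Case 1: $|\beta|>d|\eta|+\ell$.* On $[0,1]^d$, the argument $\eta^\top x+\beta$ has constant sign and modulus at least $\ell$. The node is then within $e^{-\ell}$ of an affine function, so the zero polynomial map suffices.

*Case 2: $|\eta|\le1$ and $|\beta|\le d+\ell$.* By (15), every partial derivative of $V_k$ of order $\ell$ is bounded by $C^{\ell+1}\ell!$. Cover the parameter region by $O(\ell)$ cubes of a small fixed side $c$. On each cube, a Taylor polynomial of degree $\ell-1$ has error at most $C^{\ell+1}((d+1)c)^\ell\le2^{-\ell}$, simultaneously for all $k$.

*Case 3: $1<|\eta|\le A$ and $|\beta|\le d|\eta|+\ell$.* At the cost of a factor $d$ in the number of maps, assume that the first coordinate of $\eta$ has the largest modulus. Write
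$$\eta=\lambda(1,\theta),\qquad\beta=\lambda t,$$
where $1<|\lambda|\le A$, $\theta\in[-1,1]^{d-1}$ and $|t|\le d+\ell$. With a prime denoting deletion of the first coordinate,
$$V_k=\mathbb E\,G\big(\lambda,\ x_{k,1}+\theta^\top(x_k'+X'/m)+t\big),$$
where
$$G(\lambda,z)=\int\varphi(\lambda u)\,m\varrho(m(u-z))\,du.$$
Only $|u|\le C\ell$ occurs in these integrals. For such $u$, (15) gives $|\lambda u|^i|\varphi^{(i)}(\lambda u)|\le C^{i+1}i!\,A\ell$. Let the $\lambda$-derivatives act on $\varphi$ and the $z$-derivatives on $\varrho$. By (12),
$$|\partial_\lambda^i\partial_z^jG|\le CA\ell\,(C/|\lambda|)^i\,i!\,(16\ell m)^j,\qquad i+j\le\ell.$$
The coordinates of $x_k'+X'/m$ lie in $[0,1]$. Hence the same bound holds for every derivative of $V_k$ of order $i$ in $\lambda$ and total order $j$ in $(\theta,t)$.

Partition the parameter region into boxes on which $\lambda$ varies by at most $c\min|\lambda|$, and each coordinate of $(\theta,t)$ varies by at most $c/(\ell m)$. There are at most $(\ell+1)^d$ multi-indices of order $\ell$. On each box, a Taylor polynomial of degree $\ell-1$ in $(\lambda,\theta,t)$ therefore has error at most
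$$CA\ell(\ell+1)^d(Cc)^\ell\le A2^{-\ell}$$
for all $k$, provided that $c=c(d)$ is small. Since $A\le2^\ell$, the number of boxes is at most
$$C(1+\log A)\cdot(\ell m)^{d-1}\cdot\ell^2m\le CN\ell^{d+2}.$$
The maps from the three cases prove the lemma. ∎
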